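\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\G}{\mathcal G}

\begin{document}

\begin{center}
{\bfseries\Large Smallest Lyapunov gaps for random matrices with isotropic rows}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Consider products of i.i.d.\ real, complex or quaternion $N\times N$ matrices whose rows point in independent uniform directions. The row lengths are taken to be independent of the directions and to have integrable logarithms. Forrester and Zhang evaluated the largest Lyapunov exponent, and the sum of the exponents, for three families of length distributions. We prove that for every joint law of the lengths, each gap between consecutive exponents is at least its value for the uniform Gram ensemble, in which all rows have length one. Equality for a single gap forces the rows to have a common length. If the lengths may depend on one another, a construction shows that there is no further restriction on the spectrum. The optimal constants are strictly smaller than the Gaussian gaps, and asymptotic to them as $N\to\infty$, uniformly across the spectrum.
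\end{abstract}

\section{Introduction}

Take independent copies $X_1,X_2,\dots$ of an invertible $N\times N$ random matrix $X$, where $N\ge2$ and $\av{\log^+\|X^{\pm1}\|}<\infty$. The entries may be real, complex or quaternion, and we label these cases by $\beta=1,2,4$. The singular values of $X_m\cdots X_1$ have deterministic exponential growth rates $\mu_1\ge\dots\ge\mu_N$, the Lyapunov exponents. Our subject is the size of the gaps
$$
g_k=\mu_k-\mu_{k+1}\qquad(k=1,\dots,N-1).
$$

Suppose that right multiplication by a fixed unitary matrix, over the same field, preserves the law of $X$. Writing $X_{N\times k}$ for the first $k$ columns, one then has \cite{CN84,Ne86}
\begin{equation}\label{CN}
\mu_1+\dots+\mu_k=\tfrac12\av{\log\det X_{N\times k}^\dagger X_{N\times k}}.
\end{equation}
For all three fields, the determinant of a $k\times k$ Hermitian matrix means the product of its $k$ real eigenvalues. For standard Gaussian matrices (\ref{CN}) leads to the gaps \cite{Ne86,Fo15}
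\begin{equation}\label{gG}
g_k^{\rm G}=\tfrac12\Big(\Psi\big(\beta(N-k+1)/2\big)-\Psi\big(\beta(N-k)/2\big)\Big),
\end{equation}
with $\Psi$ the digamma function. The invariance alone gives no positive lower bound, since a Haar unitary matrix has all gaps zero.

Forrester and Zhang \cite{FZ18} applied (\ref{CN}) to matrices with independent, rotationally invariant rows. They evaluated $\mu_1$ and $\mu_1+\dots+\mu_N$ for the Gaussian, beta type I and beta type II weights. These ensembles differ only in the distribution of the row lengths, and we ask how far the spectrum can be moved when that distribution is left free. Let $Y$ belong to the uniform Gram ensemble, so that its rows are independent and uniform on the unit sphere. We say that $X$ has \emph{isotropic rows} if
\begin{equation}\label{model}
X=D^{1/2}Y,\qquad D={\rm diag}\,[e^{\delta_1},\dots,e^{\delta_N}],
\end{equation}
where $\delta=(\delta_1,\dots,\delta_N)$ is independent of $Y$ and $\av{|\delta_i|}<\infty$. The rows are independent when the $\delta_i$ are, as in \cite{FZ18}, but we do not require this.

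Denote the exponents and gaps of $Y$ by $\mu_k^\circ$ and $g_k^\circ$. We will show that every ensemble (\ref{model}) satisfies
\begin{equation}\label{main}
g_k\ge g_k^\circ\qquad(k=1,\dots,N-1).
\end{equation}
Thus one ensemble, a boundary case of the beta type I family, minimises all the gaps at once. We also show that a vector $(\mu_1,\dots,\mu_N)$ is the spectrum of some ensemble (\ref{model}) precisely when $\mu_k-\mu_k^\circ$ is constant or strictly decreasing in $k$.

Earlier results are of two kinds. There are exact evaluations: besides \cite{FZ18}, Gaussian rows of unequal variance were treated by Forrester \cite{Fo13}, who found all exponents for $\beta=2$, and by Kargin \cite{Ka14}, who found $\mu_1$ for $\beta=1,2,4$. There are also general bounds. Reddy \cite{Re16} showed that a right invariant ensemble has positive gaps unless it is almost surely a multiple of a unitary matrix. Bednarski, DeWitt and Quas \cite{BDQ25} bounded the gaps from below in the presence of absolutely continuous additive noise, and Drogin \cite{Dr26} did so in terms of derivatives of the density on the group. These last two bounds need no invariance, but they depend on the regularity of the law and do not identify optimal constants. The bound (\ref{main}) is attained for each $N$ and $k$, and needs no regularity of the lengths.

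In Section 2 we state a decomposition of the derivative of a gap, with respect to one row length, into contributions from pairs of rows. From it we deduce (\ref{main}) and its equality case. We then construct the attainable spectra and compare $g_k^\circ$ with (\ref{gG}). Section 3 proves the decomposition, by a separate argument for each field.

\section{Lyapunov gaps for isotropic rows}

\subsection{General formalism}

For fixed $\delta\in\mathbb R^N$ in (\ref{model}) put
$$
\Phi_k(\delta)=\av{\log\det X_{N\times k}^\dagger X_{N\times k}},\qquad
\G_k(\delta)=2\Phi_k(\delta)-\Phi_{k-1}(\delta)-\Phi_{k+1}(\delta),
$$
with $\Phi_0=0$. The function $\G_k$ is symmetric, and is unchanged when a constant is added to every $\delta_i$. For random $\delta$, (\ref{CN}) gives
\begin{equation}\label{mix}
2g_k=\av{\G_k(\delta)}.
\end{equation}

For a set $I$ of $k$ rows, let $X_I$ be the corresponding square submatrix of $X_{N\times k}$ and let $\Delta_I=\det X_I^\dagger X_I$. Comparison with a Gaussian matrix shows that $\log\Delta_I$ is integrable. The Cauchy--Binet formula reads
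\begin{equation}\label{CB}
\det X_{N\times k}^\dagger X_{N\times k}=\sum_{|I|=k}\Delta_I .
\end{equation}
It holds for quaternions too, because the left side is homogeneous of degree $k$ in the $e^{\delta_i}$ and affine in each. Hence $\Phi_k$ is continuously differentiable and, with $\partial_i=\partial/\partial\delta_i$,
\begin{equation}\label{lev}
\partial_i\Phi_k=\sum_{|I|=k,\ i\in I}\mathcal P(I),\qquad
\mathcal P(I)=\av{\frac{\Delta_I}{\det X_{N\times k}^\dagger X_{N\times k}}}.
\end{equation}

A second expression for $\G_k$ will be useful. Project columns $k$ and $k+1$ of $X$ onto the orthogonal complement of the earlier columns, and let $S=S(X)$ be the $2\times2$ Gram matrix of the result. Then $\G_k=\av{\log(S_{11}^2/\det S)}$. Let $r(S)$ be half the logarithm of the condition number of $S$. Averaging over rotations of the two columns gives
\begin{equation}\label{phi}
\G_k=\av{\varphi(r(S))},\qquad
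\varphi(r)=2\av{\log\big(e^r\zeta+e^{-r}(1-\zeta)\big)},
\end{equation}
where $\zeta$ has distribution ${\rm Beta}[\beta/2,\beta/2]$.

The following statement is proved in Section 3.

\begin{proposition}\label{pair}
Let $\beta\in\{1,2,4\}$, $1\le k<N$ and $\delta\in\mathbb R^N$. There are real numbers $J_{ij}=-J_{ji}$, with $J_{ij}>0$ whenever $\delta_i>\delta_j$, such that
$$
\partial_i\G_k(\delta)=\sum_{j\ne i}J_{ij}\qquad(i=1,\dots,N).
$$
\end{proposition}

\subsection{The lower bound}

\begin{proposition}\label{lower}
Let $\beta\in\{1,2,4\}$ and $1\le k<N$. Every ensemble (\ref{model}) has $g_k\ge g_k^\circ$, with equality if and only if $\delta_1=\dots=\delta_N$ almost surely. More generally, for fixed vectors with $\delta_1\ge\dots\ge\delta_N$, $\epsilon_1\ge\dots\ge\epsilon_N$ and $\epsilon_1>\epsilon_N$,
\begin{equation}\label{mono}
\G_k(\delta+\epsilon)>\G_k(\delta).
\end{equation}
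\end{proposition}

\begin{proof}
Proposition \ref{pair}, applied at $\delta+s\epsilon$, gives
$$
\frac{d}{ds}\G_k(\delta+s\epsilon)=\sum_{i<j}(\epsilon_i-\epsilon_j)J_{ij}.
$$
If $s>0$ and $\epsilon_i>\epsilon_j$, then $\delta_i+s\epsilon_i>\delta_j+s\epsilon_j$, so $J_{ij}>0$. This proves (\ref{mono}). Starting from the zero vector and using symmetry, we get $\G_k(\delta)>\G_k(0)$ for every nonconstant $\delta$. Now apply (\ref{mix}).
\end{proof}

\begin{remark}
By (\ref{CB}), $\Phi_k$ is convex as well as symmetric. So at fixed $\sum_i\delta_i$ each partial sum of exponents is smallest for equal lengths, which implies $\mu_1-\mu_N\ge\mu_1^\circ-\mu_N^\circ$. This settles (\ref{main}) for $N=2$. For larger $N$ it does not control an individual gap, which is a difference of convex functions.
\end{remark}

\begin{remark}
Consider two ensembles with i.i.d.\ rows, in which $\delta_1$ has quantile functions $Q$ and $\tilde Q$. If $\tilde Q-Q$ is nondecreasing and nonconstant, then quantile coupling and (\ref{mono}) show that every gap of the second ensemble is strictly larger. By \cite{LT81}, $\tilde Q-Q$ is nondecreasing whenever the second variable is the first plus an independent one, and the first has a log-concave density.

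This orders the families of \cite{FZ18} when the rows share a parameter. With $n=\beta N/2$, the squared lengths are ${\rm Beta}[n,p]$ (type I), ${\rm Gamma}[n]$ (Gaussian) and ${\rm Gamma}[n]/{\rm Gamma}[p]$ (type II). We have the factorisations into independent variables
\begin{align*}
{\rm Beta}[n,p+q]&\overset{\rm d}={\rm Beta}[n,p]\,{\rm Beta}[n+p,q],\\
{\rm Gamma}[p]&\overset{\rm d}={\rm Beta}[p,q]\,{\rm Gamma}[p+q].
\end{align*}
It follows that for $p\ge1$ each type I gap increases with $p$ and lies below the Gaussian gap. For $p>0$ each type II gap decreases with $p$ and lies above the Gaussian gap.
\end{remark}

\subsection{The attainable spectra}

\begin{proposition}\label{spectra}
Let $\beta\in\{1,2,4\}$. A vector $(\mu_1,\dots,\mu_N)\in\mathbb R^N$ is the Lyapunov spectrum of an ensemble (\ref{model}), dependent lengths being allowed, if and only if $\mu_k-\mu_k^\circ$ is constant or strictly decreasing in $k$. For ensembles with independent rows, and any one $k$, the set of possible values of $g_k$ is $[g_k^\circ,\infty)$.
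\end{proposition}

\begin{proof}
Necessity follows from Proposition \ref{lower}, whose equality case does not depend on $k$. Scaling $X$ shifts all exponents equally, so for sufficiency it is enough to realise prescribed excesses $g_k-g_k^\circ=v_k>0$, $k=1,\dots,N-1$.

For $1\le j<N$, let $\delta^{(j)}$ have its first $j$ entries equal to $L>0$ and the others zero. Bound (\ref{CB}) below by the term $I=\{1,\dots,k\}$, and above by $\binom Nk e^{L\min(j,k)}$. As $L\to\infty$ this gives $\Phi_k(\delta^{(j)})=L\min(j,k)+O(1)$. Therefore
$$
\big[\G_k(\delta^{(j)})-\G_k(0)\big]_{j,k=1}^{N-1}=L\,I_{N-1}+O(1).
$$
For large $L$, the equations $\sum_jp_j(\G_k(\delta^{(j)})-\G_k(0))=2v_k$ thus have a solution $p_j=2v_j/L+O(L^{-2})$. These numbers are positive and have sum less than one. Choose $\delta=\delta^{(j)}$ with probability $p_j$, and $\delta=0$ otherwise. By (\ref{mix}) the gaps are as prescribed.

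Finally, the deterministic choice $\delta=\delta^{(k)}$ has independent rows, and its $k$-th gap runs continuously from $g_k^\circ$ to infinity as $L$ runs over $[0,\infty)$.
\end{proof}

We have not determined which gap vectors occur jointly when the rows are independent.

\subsection{Size of the optimal constants}

For $N=2$ and $\beta=1$, the matrix $Y^TY$ has eigenvalues $1\pm\cos\theta$ with $\theta$ uniform, and $\varphi(r)=2\log((1+\cosh r)/2)$. So (\ref{phi}) gives
$$
g_1^\circ=\av{\log(1+|\sin\theta|)}=4\mathsf C/\pi-\log2=0.473\ldots,
$$
where $\mathsf C$ is Catalan's constant. The Gaussian value is $\log2=0.693\ldots$. For large $N$ the relative difference disappears.

\begin{proposition}
There is an absolute constant $C$ such that for $\beta\in\{1,2,4\}$ and $1\le k<N$,
\begin{equation}\label{size}
0<\sqrt{g_k^{\rm G}}-\sqrt{g_k^\circ}\le C\,\frac{\log N}{N}.
\end{equation}
In particular $g_k^\circ/g_k^{\rm G}=1-O(N^{-1/2}\log N)$, uniformly in $k$.
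\end{proposition}

\begin{proof}
Up to scale, a standard Gaussian matrix is $X=D^{1/2}Y$ with the $e^{\delta_i}$ independent gamma variables of mean $1$ and variance $2/(\beta N)$. So the first inequality follows from Proposition \ref{lower}.

The function $\varphi$ is even, with $\varphi(0)=0$ and $0\le\varphi''\le2$. Hence $0\le\varphi(r-\varphi'(r)/2)\le\varphi(r)-\varphi'(r)^2/4$, and $\sqrt\varphi$ is $1$-Lipschitz. In the decomposition $Y=QR$, let $Q_1$ consist of the first $k-1$ columns of $Q$, and $Q_2$ of the next two. Let $R_2$ be the $2\times2$ diagonal block of $R$ matching $Q_2$. Then $S(Y)=R_2^\dagger R_2$ and $S(X)=R_2^\dagger TR_2$, where
$$
T=Q_2^\dagger DQ_2-Q_2^\dagger DQ_1(Q_1^\dagger DQ_1)^{-1}Q_1^\dagger DQ_2 .
$$
Thus $|r(S(X))-r(S(Y))|\le r(T)$. By (\ref{phi}) and the triangle inequality in $L^2$, it suffices to show $\av{r(T)^2}=O(N^{-2}\log^2N)$.

Put $\eta=\max_i|\delta_i|$. The Chernoff bound $\Pr(|\delta_i|>u)\le2e^{-cN\min(u,u^2)}$, with $c>0$ absolute, gives $\av{\eta^4}=O(N^{-2}\log^2N)$. We have
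$$
r(T)\le C\big(\|Q_2^\dagger(D-I)Q_2\|_F+\eta^2\big).
$$
For $\eta\le1$ this follows from $Q_1^\dagger Q_2=0$, and for $\eta>1$ from $e^{-\eta}I\le T\le e^\eta I$. With $P=Q_2Q_2^\dagger$, independence gives
$$
\av{\|Q_2^\dagger(D-I)Q_2\|_F^2}=\frac2{\beta N}\sum_i\av{P_{ii}^2}.
$$
Let $\tilde P$ be the rank two projection formed in the same way from $X$. It is uniformly distributed, so $\sum_i\langle\tilde P_{ii}^2\rangle=O(1/N)$. The column spans of $X$ are the images under $D^{1/2}$ of those of $Y$. So $P-\tilde P$, which has rank at most four, has Frobenius norm $O(\eta)$. Hence $\sum_i\av{P_{ii}^2}=O(N^{-1}\log N)$, and (\ref{size}) follows.

The last assertion uses $g_k^{\rm G}\ge1/(2N)$, a consequence of $\Psi'(x)>1/x$.
\end{proof}

\section{The pair decomposition}

From now on $\delta$ is fixed and $(y_1,\dots,y_N)$ denotes a row of $Y$. We write $t=e^x$, and $[z^n]$ extracts the coefficient of $z^n$. A row index attached to a function of $x$ denotes a shift, as in $f_l(x)=f(x+\delta_l)$. Integrals in $x$ are over $\mathbb R$.

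\subsection{An auxiliary density}

Let $\sigma$ be the sum of the squares of two real coordinates of a row of $Y$. It has distribution ${\rm Beta}[1,\kappa]$ with $\kappa=\beta N/2-1$, where $\sigma=1$ if $\kappa=0$. With $E$ an independent standard exponential variable, the density of $\log(E/\sigma)$ is
$$
f(x)=\av{t\sigma e^{-t\sigma}}.
$$

\begin{proposition}\label{aux}
(i) If $\beta N\ne3$, then $f$ is strictly log-concave.

(ii) Let $w$ be positive, bounded and measurable. If $\beta N=3$, assume also that $e^{-x}w(x)$ is strictly decreasing. Then $\int f(x+v)f(x-v)w(x)\,dx$ is strictly decreasing in $v\ge0$.
\end{proposition}

\begin{proof}
Put $m(t)=\av{\sigma e^{-t\sigma}}$ and $\psi=-tm'/m$, so that $(\log f)'(x)=1-\psi(e^x)$. The function $m$ is proportional to ${}_1F_1(2;2+\kappa;-t)$, and satisfies $tm''+(2+\kappa+t)m'+2m=0$. Therefore
$$
t\psi'=\psi^2-(1+\kappa)\psi+t(2-\psi),\qquad\psi(0)=0,\quad\psi'(0)>0.
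$$
At a critical point $t\psi''=2-\psi$, so at the first critical point $\psi\ge2$. Where $\psi=2$ we have $t\psi'=2(1-\kappa)$. Thus $\psi$ cannot reach $2$ if $\kappa>1$. The same is true if $\kappa=1$, since then the constant $2$ is another solution. In these cases $\psi'>0$, and for $\kappa=0$ we have $\psi=t$. This proves (i). Whenever $\psi'>0$ throughout, the integrand in (ii) is strictly decreasing in $v$.

It remains to treat $\kappa=1/2$ when there is a first critical point $t_0$. Now $\psi'>0$ wherever $\psi=2$, so $\psi>2$ on $[t_0,\infty)$. Every critical point there is a strict maximum, and so $\psi$ is strictly decreasing beyond $t_0$.

The function $\phi=e^{x/2}f$ has bounded logarithmic derivative $3/2-\psi(e^x)$. It is therefore unimodal and decays exponentially at both ends. For $v>0$,
$$
K(x):=\partial_v\big(\phi(x+v)\phi(x-v)\big)=\phi(x+v)\phi(x-v)\big(\psi(e^{x-v})-\psi(e^{x+v})\big)
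$$
changes sign exactly once, from negative to positive, say at $x_0$. The superlevel sets of $\phi$ are nested intervals, and the overlap of two nested intervals does not increase as they are moved apart. So $\int\phi(x+v)\phi(x-v)\,dx$ is nonincreasing in $v$, that is, $\int K\,dx\le0$. The derivative of the integral in (ii) is then
$$
\int K(x)e^{-x}w(x)\,dx<e^{-x_0}w(x_0)\int K(x)\,dx\le0. \qedhere
$$
\end{proof}

\subsection{The real case}

Write $(y_1,y_2)=\sqrt\sigma(\cos\theta,\sin\theta)$. For $r\ge0$ put $c=2\cosh r$ and $h=e^r\cos^2\theta+e^{-r}\sin^2\theta$, and define
$$
a(x,c)=\av{e^{-t\sigma h}},\qquad b(x,c)=\av{h^{-1}(1-e^{-t\sigma h})}.
$$
Since $\av{h^{-1}}=1$, both $1-a$ and $b$ are distribution functions in $x$. Their densities are
\begin{equation}\label{AB}
A=\av{f(x+\log h)},\qquad B=\av{h^{-1}f(x+\log h)}.
\end{equation}
Set $\alpha=-\partial_ca$ and $\gamma=-\partial_cb$. Laplace's integral for the Legendre polynomials gives $\av{h^n}=P_n(c/2)$. Expand $a$ and $b$ in powers of $t$, and use the recurrences $uP_n'-P_{n-1}'=nP_n$ and $P_n'-uP_{n-1}'=nP_{n-1}$ at $u=c/2$. The result is
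\begin{equation}\label{lin}
A=c\alpha+2\gamma,\qquad B=2\alpha+c\gamma.
\end{equation}

Let $\{v,u\}=\partial_xv\,\partial_cu-\partial_cv\,\partial_xu$ and $L=a+zb$. From (\ref{lin}),
\begin{align}
\{a_j,b_l\}&=2(\alpha_j\alpha_l+c\alpha_j\gamma_l+\gamma_j\gamma_l),\label{ab}\\
\{a_i,a_j\}&=2(\gamma_i\alpha_j-\alpha_i\gamma_j)=\frac{2(B_iA_j-A_iB_j)}{c^2-4},\label{aa}\\
\{L_i,L_j\}&=(1-cz+z^2)\{a_i,a_j\}.\label{LL}
\end{align}

We will apply Green's formula on the strip $2\le c\le C$. Since $a$ is even in $r$, $|\alpha|$ is at most half the supremum of $|\partial_r^2a|$ over $[0,r]$. Also $|\partial_r^2a|\le\av{(s+s^2)e^{-s}}$ with $s=t\sigma h$. So on the strip $\alpha$ is bounded and tends to zero uniformly as $x\to\pm\infty$, and by (\ref{lin}) the same holds for $\gamma$. As $A$ and $B$ are integrable, for polynomials $u,v$ in the $a_l,b_l$ we have
\begin{equation}\label{green}
\int_2^C\!\!\int\{v,u\}\,dx\,dc=\Big[\int u\,\partial_xv\,dx\Big]_{c=2}^{c=C}.
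\end{equation}
For fixed $x$, both $a$ and $b\le\av{\min(h^{-1},t)}$ tend to zero as $c\to\infty$. Splitting the range of integration at $x=0$ then shows that
\begin{equation}\label{far}
\int A_jb_l\,dx\to0,\qquad\int B_ja_l\,dx\to0\qquad(c\to\infty).
\end{equation}

\begin{proposition}
For $\beta=1$ and $|I|=k\ge2$,
\begin{equation}\label{PI}
\mathcal P(I)=\int_2^\infty\!\!\int\sum_{\substack{j,l\in I\\ j\ne l}}\{a_j,b_l\}\prod_{n\in I\setminus\{j,l\}}b_n\prod_{n\notin I}a_n\,dx\,dc,
\end{equation}
and the integrand is nonnegative.
\end{proposition}

\begin{proof}
With $W=X_{N\times k}^TX_{N\times k}$, write $1/\det W=\pi^{-k}\int e^{-{\rm Tr}\,Z^TWZ}dZ$, the integral being over real $k\times2$ matrices. Let $t_1=te^r$ and $t_2=te^{-r}$ be the eigenvalues of $Z^TZ$. Their Jacobian is proportional to $(t_1t_2)^{(k-3)/2}(t_1-t_2)\,dt_1dt_2$ \cite[Ch.~3]{Mu82}, hence to $t^k\,dx\,dc$. The constant is fixed by the case $W=I_k$. Right invariance now gives
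$$
\mathcal P(I)=\frac{2^{k-1}}{(k-2)!}\int_2^\infty\!\!\int t^k\av{(\det X_I)^2e^{-t_1W_{11}-t_2W_{22}}}dx\,dc .
$$
Expand the squared determinant. Cross terms vanish, because the sign of any one entry can be reversed without changing the law or the exponential. The remaining terms factorise over rows, and the averages needed are shifts of $a$ and of
$$
t_1\av{y_1^2e^{-t\sigma h}}=e^r\alpha+\gamma,\quad
t_2\av{y_2^2e^{-t\sigma h}}=e^{-r}\alpha+\gamma,\quad
2t\av{y_3^2e^{-t\sigma h}}=b .
$$
The first two left sides equal $-\frac12(\partial_x\pm\partial_r)a$, and are evaluated by (\ref{lin}). The third is needed only for $k\ge3$. Given $y_1,y_2$, the mean of $y_3^2$ is $(1-\sigma)/(2\kappa)$, so it equals $\langle t\int_0^1\Pr(\sigma>s)e^{-tsh}ds\rangle=b$.

Once rows $j,l$ are assigned to columns $1,2$, there are $(k-2)!$ assignments of the other rows. We obtain (\ref{PI}) with the nonnegative quantity $2(e^r\alpha_j+\gamma_j)(e^{-r}\alpha_l+\gamma_l)$ in place of $\{a_j,b_l\}$. By (\ref{ab}) the two have the same symmetrisation in $j,l$.
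\end{proof}

\begin{proof}[Proof of Proposition \ref{pair} for $\beta=1$]
Let $\Pi_i$, $\Pi_{ij}$, $\Pi_{ijl}$ denote $\prod_nL_n$ with the indicated factors omitted. Fix $i$ and set
\begin{align*}
\Omega_m&=\sum_{j\ne i}\int_2^C\!\!\int\{a_i,a_j\}\,[z^{m-1}]\Pi_{ij}\,dx\,dc,\\
J_{ij}^C&=\int_2^C\!\!\int(c-2)\{a_i,a_j\}\,[z^{k-1}]\Pi_{ij}\,dx\,dc .
\end{align*}
Note that $\Omega_0=\Omega_N=0$. Take independent variables $\xi_l$ with densities $f_l$, and let $p_m$ be the probability that $\xi_i$ is the $m$-th smallest. On the line $c=2$ we have $A_l=B_l=f_l$ and $b_l=1-a_l=\Pr(\xi_l<x)$.

We claim that as $C\to\infty$,
\begin{equation}\label{first}
\partial_i\Phi_m=p_1+\dots+p_m-\Omega_m+o(1)\qquad(0\le m\le N).
\end{equation}
This is immediate for $m=0,N$. Otherwise start from
$$
\sum_{j\ne i}\{a_j,a_i\Pi_{ij}\}=-\sum_{j\ne i}\{a_i,a_j\}\Pi_{ij}+za_i\sum_{\substack{j,l\ne i\\ j\ne l}}\{a_j,b_l\}\Pi_{ijl},
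$$
in which the terms $\{a_j,a_l\}$ have cancelled by antisymmetry. Extract $[z^{m-1}]$ and integrate over the strip, using (\ref{green}) on the left. The line $c=2$ contributes $1-p_1-\dots-p_m$.

For $m\ge2$ the line $c=C$ contributes $o(1)$, by (\ref{far}). The right side is $-\Omega_m+1-\partial_i\Phi_m+o(1)$, by (\ref{PI}) and (\ref{lev}). For $m=1$ the right side is $-\Omega_1$, and the line $c=C$ contributes
$$
-\sum_{j\ne i}\int A_j\prod_{l\ne j}a_l\,dx
=-\sum_{j\ne i}\av{\frac{e^rX_{j1}^2+e^{-r}X_{j2}^2}{\sum_l(e^rX_{l1}^2+e^{-r}X_{l2}^2)}}
\longrightarrow-(1-\partial_i\Phi_1).
$$
In both cases (\ref{first}) follows.

Next apply (\ref{green}) to $\{L_i,\Pi_i\}=\sum_{j\ne i}\{L_i,L_j\}\Pi_{ij}$ and extract $[z^k]$. The boundary integrand is $[z^k](zB_i-A_i)\Pi_i$. Since $1\le k\le N-1$, each of its terms contains a product $B_ia_l$ or $A_ib_l$, so (\ref{far}) applies. With (\ref{LL}) we get
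$$
\Omega_{k+1}-2\Omega_k+\Omega_{k-1}-\sum_{j\ne i}J_{ij}^C=p_{k+1}-p_k+o(1).
$$
Comparison with the second difference of (\ref{first}) yields
\begin{equation}\label{limit}
\partial_i\G_k=\lim_{C\to\infty}\sum_{j\ne i}J_{ij}^C .
\end{equation}

It remains to find the signs. Let $\delta_i>\delta_j$ and $c>2$. Put $w=[z^{k-1}]\Pi_{ij}$, which is positive and bounded. If $N=3$, then $w$ is a single $a_l$ or $b_l$, and their definitions show that $e^{-x}w$ is strictly decreasing. With $h'$ an independent copy of $h$, (\ref{AB}) gives
$$
\int(B_iA_j-A_iB_j)w\,dx=\av{\Big(\frac1h-\frac1{h'}\Big)\int f_i(x+\log h)f_j(x+\log h')w(x)\,dx}.
$$
Pair each outcome having $h'>h$ with the one in which $h,h'$ are exchanged. The exchange reverses the sign of the prefactor. It preserves the midpoint of the two arguments of $f$, and raises their distance from $|\delta_i-\delta_j-\log(h'/h)|$ to $\delta_i-\delta_j+\log(h'/h)$. By Proposition \ref{aux}(ii), applied to a translate of $w$, the average is positive.

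By (\ref{aa}), $J_{ij}^C$ is therefore positive and increasing in $C$. It is antisymmetric in $i,j$, and vanishes if $\delta_i=\delta_j$. By (\ref{limit}), the sum of nonnegative terms $\sum_{i<j}(\delta_i-\delta_j)J_{ij}^C$ has a finite limit. So each $J_{ij}^C$ has a finite limit $J_{ij}$, and these limits have the required properties.
\end{proof}

\begin{remark}
Writing an inverse determinant as a Gaussian integral over two vectors is a standard device. Twofold integrals of this kind occur in the supersymmetric treatment of real correlated Wishart matrices \cite{RKGZ12}. Here the sign comes from the two further applications of (\ref{green}), which replace the second difference in $k$ by the weight $c-2$.
\end{remark}

\subsection{The complex case}

We begin with identities which also serve for quaternions. Let $W=X_{N\times(k+1)}^\dagger X_{N\times(k+1)}$, and let $W'$ be $W$ with its first row and column deleted. Put $H=W^{-1}$ and $\chi=(H^2)_{11}/H_{11}^2$.

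\begin{proposition}\label{chi}
We have
\begin{align}
\G_k&=\frac{\av\chi-1}{k}&&(\beta=2),\label{G2}\\
\G_k&=\frac{\av{\chi^2}}{2k(2k+1)}+\frac{2\av\chi}{2k+1}-\frac{4k+1}{2k(2k+1)}&&(\beta=4).\label{G4}
\end{align}
In both cases, for integers $1\le p\le\beta/2$,
\begin{equation}\label{cov}
\av{\chi^p}=\av{(\det W)^{\beta/2-p}(\det W')^p\,W_{11}^{\,p-\beta(k+1)/2}}.
\end{equation}
\end{proposition}

\begin{proof}
The leading $2\times2$ block of $H$ has the law of $S^{-1}$, and $r(S^{-1})=r(S)$. Condition on its eigenvalues and rescale them to $e^{\pm r}$. Put $q(h)=(e^r-h)(h-e^{-r})$. The first diagonal entry $h$ has density proportional to $q^{\beta/2-1}$ on $[e^{-r},e^r]$, and $\rho:=|H_{21}|^2/H_{11}^2$ equals $q/h^2$. Integration over this interval gives
\begin{align*}
\int2\log h\,dh&=\int\frac q{h^2}\,dh=4r\cosh r-4\sinh r,\\
\int2q\log h\,dh&=\int\Big(\frac{q^2}{h^2}+\frac{q^3}{6h^4}\Big)dh\\
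&=r\big(\tfrac83\cosh^3r-4\cosh r\big)-\tfrac{20}9\sinh^3r+\tfrac43\sinh r .
\end{align*}
By (\ref{phi}), $\G_k=\av\rho$ for $\beta=2$ and $\G_k=\av{\rho+\rho^2/6}$ for $\beta=4$. The vector $(H_{j1}/H_{11})_{j=2}^{k+1}$ is isotropic and has squared length $\chi-1$. Hence $\av\rho=\av{\chi-1}/k$, and for $\beta=4$ also $\av{\rho^2}=3\av{(\chi-1)^2}/(k(2k+1))$. This proves (\ref{G2}) and (\ref{G4}).

By invariance, $\chi$ has the law of $u^\dagger H^2u/(u^\dagger Hu)^2$, with $u$ an independent uniform unit vector. This ratio equals $(v^\dagger Hv)(v^\dagger Wv)$, where $v=H^{1/2}u/|H^{1/2}u|$. Given $W$, the vector $v$ is the direction of a Gaussian vector. Its density relative to the uniform law is thus $(\det W)^{\beta/2}(v^\dagger Wv)^{-\beta(k+1)/2}$. Insert this density, use invariance to replace $v$ by the first basis vector, and note that $H_{11}=\det W'/\det W$. This gives (\ref{cov}).
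\end{proof}

The denominators in (\ref{cov}) will be handled by $W_{11}^{-n}=\int t^ne^{-tW_{11}}dx/(n-1)!$, which makes the averages factorise over rows. The resulting identities for one row can be checked on a Gaussian row. Indeed, in each of them the coefficient of $t^n$ is the average of a homogeneous polynomial of degree $2n$. Passing from a uniform row to a Gaussian one multiplies all such averages by a constant depending only on $n$.

\begin{proof}[Proof of Proposition \ref{pair} for $\beta=2$]
Again take independent $\xi_l$ with densities $f_l$, and order them as $\xi_{(1)}<\dots<\xi_{(N)}$. Here we may take $\sigma=|y_1|^2$. By the observation just made,
$$
t\av{|y_2|^2e^{-t|y_1|^2}}=1-\av{e^{-t|y_1|^2}}=\int_{-\infty}^xf(u)\,du .
$$
Expand $\det W'$ by (\ref{CB}), and each minor over permutations. Cross terms vanish, so $t^k\av{\det W'e^{-tW_{11}}}$ is $k!$ times the probability that exactly $k$ of the $\xi_l$ are below $x$. Proposition \ref{chi} then gives
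\begin{equation}\label{spacing}
\G_k=\av{\xi_{(k+1)}-\xi_{(k)}}-1/k .
\end{equation}
Increasing $\delta_i$ moves $\xi_i$ to the left at unit speed. Hence $\partial_i\G_k=\Pr(\xi_i=\xi_{(k)})-\Pr(\xi_i=\xi_{(k+1)})=\sum_{j\ne i}J_{ij}$, where
$$
J_{ij}=\iint_{x<x'}\big(f_i(x)f_j(x')-f_j(x)f_i(x')\big)w_{ij}(x,x')\,dx\,dx' .
$$
Here $w_{ij}>0$ is the probability that $k-1$ of the other variables are below $x$ and the rest above $x'$. If $\delta_i>\delta_j$, then $f_i/f_j$ is strictly decreasing by Proposition \ref{aux}(i), and so $J_{ij}>0$.
\end{proof}

\begin{remark}
Formula (\ref{spacing}) plays the role, for rows of fixed length, of the determinant formula of \cite{Fo13} for Gaussian rows. The last step is the classical interchange argument for ranks under a monotone likelihood ratio; see \cite{HPS77}.
\end{remark}

\subsection{The quaternion case}

Now each row supplies two points. Write $X_{l1}$ as a pair of complex numbers, with squared moduli $\lambda_l,\lambda_l'$. The points of row $l$ are $\log(E_l/\lambda_l)$ and $\log(E_l'/\lambda_l')$, where the $E_l,E_l'$ are independent standard exponentials. Order all the points as $\xi_{(1)}<\dots<\xi_{(2N)}$. Let $M$ be the number of rows having exactly one point among the lowest $2k$.

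For a row of length one, let $u^{(n)}(x)$ be the probability that exactly $n$ of its points are below $x$. Then
\begin{equation}\label{un}
u^{(n)}=\binom2n\frac{t^n}{(n+1)!}\av{|y_2|^{2n}e^{-t|y_1|^2}}\qquad(n=0,1,2).
\end{equation}
In this subsection $\alpha$ and $\gamma$ denote the densities of the lower and upper point:
\begin{equation}\label{ag}
\alpha=-\partial_xu^{(0)}=t\av{|y_1|^2e^{-t|y_1|^2}},\quad
\gamma=\partial_xu^{(2)}=\frac{t^2}2\av{|y_1|^2|y_2|^2e^{-t|y_1|^2}}.
\end{equation}
Both displays are checked on a Gaussian row with $\lambda,\lambda'$ standard exponential, for which $u^{(n)}=\binom2nt^n(1+t)^{-2}$. Redefine $L=u^{(0)}+\tau zu^{(1)}+z^2u^{(2)}$, with $\Pi_i,\Pi_{ij}$ the corresponding products, and put $\ell=\alpha+\tau z\gamma$.

\begin{proposition}\label{quat}
For $\beta=4$ we have $\G_k=T_1+2T_2-(4k+1)/(2k(2k+1))$, where
$$
T_1=\av{\frac{\xi_{(2k+1)}-\xi_{(2k)}}{M+1}},\qquad
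T_2=\int_0^1\!\!\int[z^{2k}]\sum_l\ell_l\,\Pi_l\,dx\,d\tau .
$$
\end{proposition}

\begin{proof}
Write $\det W'=\sum_{|I|=k}\Delta_I'$ as in (\ref{CB}). Given $I,J$, let $n_l\in\{0,1,2\}$ be the number of these two sets containing $l$, and let $p=|I\setminus J|$.

First suppose that the entries are Gaussian, with squared moduli ${\rm Gamma}[2]$. Gram--Schmidt orthogonalisation of the rows, with the common rows taken first, gives
$$
\av{\Delta_I'\Delta_J'}=\prod_{n=p+1}^k2n(2n+1)\prod_{n=1}^p(2n)^2=\frac{4^p(2k+1)!}{(2p+1)\binom{2p}p}.
$$
In our ensemble, the direction of $(X_{l2},\dots,X_{l,k+1})$ is uniform and independent of the pair consisting of its length and $X_{l1}$. By homogeneity, $\av{\Delta_I'\Delta_J'e^{-tW_{11}}}$ is therefore the Gaussian value times $\prod_l\langle|X_{l2}|^{2n_l}e^{-t|X_{l1}|^2}\rangle/(n_l+1)!$. By (\ref{un}),
\begin{equation}\label{IJ}
t^{2k}\av{\Delta_I'\Delta_J'e^{-tW_{11}}}=\frac{(2k+1)!}{(2p+1)\binom{2p}p}\prod_lu_l^{(n_l)} .
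\end{equation}
Each sequence $(n_l)$ with sum $2k$ arises from $\binom{2p}p$ pairs $I,J$, and $2p$ of its entries equal $1$. Summing (\ref{IJ}) and integrating over $x$, we find from (\ref{cov}) that $\av{\chi^2}=2k(2k+1)T_1$.

For $\av\chi$, note that $\det W$ is a quadratic form in the first column. Averaging over the signs of the entries of that column replaces it by $\sum_J\sum_{l\notin J}|X_{l1}|^2\Delta_J'$. So we must insert $t|X_{l1}|^2$ in (\ref{IJ}) and keep only pairs with $l\notin J$. If $n_l=0$, this replaces $u_l^{(0)}$ by $\alpha_l$. If $n_l=1$, half the pairs are kept, and by (\ref{ag}) the net effect is to replace $u_l^{(1)}$ by $\gamma_l$. Since $\int_0^1\tau^{2p}d\tau=1/(2p+1)$, we obtain $\av\chi=(2k+1)T_2$. Now use (\ref{G4}).
\end{proof}

The interchange argument for $T_1$ requires some convolution inequalities. For functions on $[0,\infty)$ put $(u\otimes v)(s,s')=u(s)v(s')$ and
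$$
u\wedge v=u\otimes v-v\otimes u,\qquad u\vee v=u\otimes v+v\otimes u .
$$
Let $\mathcal C$ be the cone of continuous antisymmetric functions on the quadrant which are nonnegative for $s>s'$. For $u,v$ positive on $(0,\infty)$, the statement $u\wedge v\in\mathcal C$ means that $u/v$ is nondecreasing.

Call a continuous function $K\ge0$ on the quadrant \emph{admissible} if it is symmetric and is nonincreasing in $|s-s'|$ at fixed $s+s'$. An example is $u\otimes u$ with $u$ log-concave. Convolution with an admissible function preserves $\mathcal C$, because for $R\in\mathcal C$ and $s>s'$,
$$
(R*K)(s,s')=\iint_{v>v'}R(v,v')\big(K(s-v,s'-v')-K(s-v',s'-v)\big)\,dv\,dv'\ge0 .
$$
Here $K$ is extended by zero. This reflection argument is standard in the theory of majorisation \cite{MO74}.

\begin{proposition}\label{conv}
Let $0<t_1\le t_2$. For $n=1,2$ put $V_n(s)=e^{-t_ns}$, $U_n=1-V_n$ and $F_n(s)=sV_n(s)$. Define
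\begin{align*}
R_1&=(F_1*U_1)\wedge(F_2*U_1),&R_2&=(F_1*V_2)\wedge(F_2*V_2),\\
R_3&=(F_1*U_1)\wedge(F_2*V_2),&R_4&=(F_1*V_2)\wedge(F_2*U_1).
\end{align*}
With $\mathbf 1$ the constant function on the quadrant, $R_1$, $R_2$, $R_3$ and $(R_3+R_4)*\mathbf1*\mathbf1$ belong to $\mathcal C$.
\end{proposition}

\begin{proof}
The functions $U_n,V_n,F_n$ are log-concave, and $F_1\wedge F_2$ and $U_1\wedge V_2$ lie in $\mathcal C$. So $R_1$, $R_2$ and $(F_2*U_1)\wedge(F_2*V_2)$ lie in $\mathcal C$. Multiplying the monotone ratios for the first and last of these gives $R_3\in\mathcal C$.

Since $F_n=V_n*V_n$,
$$
R_3+R_4=(V_1\wedge V_2)*(V_1\vee V_2)*(U_1\vee V_2).
$$
Put $\varepsilon=t_2-t_1$. We have $(V_1\vee V_2)*\mathbf1=(U_1\vee U_2)/(t_1t_2)$. At $(s,s')=(m+v,m-v)$,
$$
\tfrac12(U_1\vee U_2)=1-e^{-t_1m}\cosh t_1v-e^{-t_2m}\cosh t_2v+e^{-(t_1+t_2)m}\cosh\varepsilon v .
$$
This decreases in $v\ge0$, as $\varepsilon<t_2$. So $U_1\vee U_2$ is admissible.

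Next, with $I_0$ the modified Bessel function,
\begin{equation}\label{bessel}
(V_1\wedge V_2)*\mathbf1=\frac\varepsilon{t_1}(U_1\wedge V_2)*K,\qquad K=e^{-t_2(s+s')}I_0\big(2\sqrt{t_2\varepsilon ss'}\big).
\end{equation}
To verify this, take Laplace transforms with variables $p,q$. Put
$$
\mathcal D=pq(p+t_1)(p+t_2)(q+t_1)(q+t_2),\qquad\mathcal Q=pq+t_2(p+q)+t_1t_2 .
$$
The left side of (\ref{bessel}) has transform $\varepsilon(q-p)/\mathcal D$. The transforms of $U_1\wedge V_2$ and $K$ are $t_1(q-p)\mathcal Q/\mathcal D$ and $1/\mathcal Q$, as required. The kernel $K$ is admissible, since $I_0$ is increasing.

Combining these identities,
$$
(R_3+R_4)*\mathbf1*\mathbf1=\frac{\varepsilon}{t_1^2t_2}\big((U_1*U_1)\wedge F_2\big)*K*(U_1\vee U_2).
$$
The first factor lies in $\mathcal C$, because $(U_1*U_1)(s)/s$ increases and $F_2(s)/s$ decreases.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pair} for $\beta=4$]
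We treat the two terms of Proposition \ref{quat} in turn.

As $\delta_i$ increases, both points of row $i$ move left at unit speed. The number $M$ changes only when $\xi_{(2k)}=\xi_{(2k+1)}$, so the variable averaged in $T_1$ is Lipschitz in $\delta_i$. Hence $\partial_iT_1=\sum_{j\ne i}(\mathcal E_{ij}-\mathcal E_{ji})$. Here $\mathcal E_{ij}$ is the mean of $1/(M+1)$ times the indicator that $\xi_{(2k)}$ belongs to row $i$ and $\xi_{(2k+1)}$ to row $j$.

Exponentiate the points, and let $t_1<t_2$ be the positions of these two. For a row of squared length $d$, the pair $(\lambda,\lambda')$ has density $d^{1-2N}\Lambda(d-\lambda-\lambda')$, up to a constant depending only on $N$, where $\Lambda(s)=s^{2N-3}$ for $s\ge0$. Given this pair, the exponentiated points are independent exponentials with rates $\lambda,\lambda'$. So the density for one point to be at $t_n$ and the other below $t_1$ is proportional to $d^{1-2N}(F_n*U_1*\Lambda)(d)$. If the other is instead above $t_2$, then $V_2$ replaces $U_1$.

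The remaining point of row $i$, and that of row $j$, must each be below $t_1$ or above $t_2$. Summing over the four possibilities, with $d_l=e^{\delta_l}$ and a constant $C_N>0$,
$$
\mathcal E_{ij}-\mathcal E_{ji}=C_N(d_id_j)^{1-2N}\iint_{0<t_1<t_2}\sum_{n=1}^4w_n\,\big(R_n*(\Lambda\otimes\Lambda)\big)(d_i,d_j)\,dt_1dt_2 .
$$
The weights $w_n(t_1,t_2)\ge0$ are averages over the other rows. The cases $n=3,4$ involve the same event, namely that those rows have $2k-2$ points below $t_1$ and none between $t_1$ and $t_2$. Rows $i,j$ add $0$ to $M$ when $n=3$, and add $2$ when $n=4$. Hence $w_3\ge w_4$. Write
$$
w_3R_3+w_4R_4=(w_3-w_4)R_3+w_4(R_3+R_4).
$$
Now $\Lambda\otimes\Lambda$ is a positive multiple of the convolution of $2N-2\ge2$ copies of the admissible function $\mathbf1$. Proposition \ref{conv} therefore gives $\mathcal E_{ij}\ge\mathcal E_{ji}$ when $\delta_i>\delta_j$.

For $T_2$, let a prime denote $\partial_x$. The densities $\alpha,\gamma$ vanish at infinity and have integrable derivatives. Differentiating, and integrating the term $\ell_i'\Pi_i$ by parts, gives
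$$
\partial_iT_2=\sum_{j\ne i}\int_0^1\!\!\int[z^{2k}](L_i'\ell_j-\ell_iL_j')\Pi_{ij}\,dx\,d\tau .
$$
Since $L'=\alpha(\tau z-1)+\gamma(z^2-\tau z)$, the $j$-th term equals
$$
\mathcal F_{ij}=\int_0^1\!\!\int(1-\tau^2)(\gamma_i\alpha_j-\alpha_i\gamma_j)\,[z^{2k-2}]\Pi_{ij}\,dx\,d\tau .
$$
The coefficient $[z^{2k-2}]\Pi_{ij}$ is positive. With $t_1=t_2=1$, the ratio $\gamma(x)/\alpha(x)$ is the value at $e^x$ of $(F_1*U_1*\Lambda)/(F_2*V_2*\Lambda)$. It is nondecreasing because $R_3\in\mathcal C$. It is not constant, since by (\ref{ag}) it is positive and tends to zero as $x\to-\infty$. So for $\delta_i>\delta_j$ the function $\gamma_i\alpha_j-\alpha_i\gamma_j$ is nonnegative and not identically zero, and $\mathcal F_{ij}>0$.

The numbers $J_{ij}=\mathcal E_{ij}-\mathcal E_{ji}+2\mathcal F_{ij}$ have the required properties.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BDQ25} S. Bednarski, J. DeWitt and A. Quas, \emph{Effective gaps between singular values of non-stationary matrix products subject to non-degenerate noise}, arXiv:2507.04058.

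\bibitem{CN84} J.E. Cohen and C.M. Newman, \emph{The stability of large random matrices and their products}, Ann. Probab. \textbf{12} (1984), 283--310.

\bibitem{Dr26} R. Drogin, \emph{Quantitative Furstenberg theory for large transfer matrices}, arXiv:2608.22543.

\bibitem{Fo13} P.J. Forrester, \emph{Lyapunov exponents for products of complex Gaussian random matrices}, J. Stat. Phys. \textbf{151} (2013), 796--808.

\bibitem{Fo15} P.J. Forrester, \emph{Asymptotics of finite system Lyapunov exponents for some random matrix ensembles}, J. Phys. A \textbf{48} (2015), 215205.

\bibitem{FZ18} P.J. Forrester and J. Zhang, \emph{Lyapunov exponents for some isotropic random matrix ensembles}, arXiv:1805.05529.

\bibitem{HPS77} M. Hollander, F. Proschan and J. Sethuraman, \emph{Functions decreasing in transposition and their applications in ranking problems}, Ann. Statist. \textbf{5} (1977), 722--733.

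\bibitem{Ka14} V. Kargin, \emph{On the largest Lyapunov exponent for products of Gaussian matrices}, J. Stat. Phys. \textbf{157} (2014), 70--83.

\bibitem{LT81} T. Lewis and J.W. Thompson, \emph{Dispersive distributions, and the connection between dispersivity and strong unimodality}, J. Appl. Probab. \textbf{18} (1981), 76--90.

\bibitem{MO74} A.W. Marshall and I. Olkin, \emph{Majorization in multivariate distributions}, Ann. Statist. \textbf{2} (1974), 1189--1200.

\bibitem{Mu82} R.J. Muirhead, \emph{Aspects of multivariate statistical theory}, Wiley, New York, 1982.

\bibitem{Ne86} C.M. Newman, \emph{The distribution of Lyapunov exponents: exact results for random matrices}, Commun. Math. Phys. \textbf{103} (1986), 121--126.

\bibitem{RKGZ12} C. Recher, M. Kieburg, T. Guhr and M.R. Zirnbauer, \emph{Supersymmetry approach to Wishart correlation matrices: exact results}, J. Stat. Phys. \textbf{148} (2012), 981--998.

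\bibitem{Re16} N.K. Reddy, \emph{Equality of Lyapunov and stability exponents for products of isotropic random matrices}, arXiv:1601.02888.

\end{thebibliography}

\end{document}
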